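# Fejér processes with diminishing disturbances: convergence from a one-step inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Nurminski's convergence theorem for directed Fejér processes. The theorem concerns bounded trajectories, in a finite-dimensional space, of a locally strong Fejér operator whose argument is shifted along a locally bounded strong attractant. If the shifts and step-sizes tend to zero and the sum of the step-sizes diverges, then all limit points belong to the target set. The proof checks one inequality near three kinds of points and needs neither a general convergence criterion nor a preliminary proof of asymptotic feasibility. It also covers finite families of operators under a stable selection rule, while an example shows that an arbitrary admissible selection may fail. Convergence of bounded trajectories under envelope step-size control follows as well.

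**Keywords:** Fejér processes, attractants, subgradient method, decomposition, step-size control

## Introduction

A Fejér operator $F$ moves points toward a set $V$, usually the feasible set of some problem. Nurminski [1] showed that small shifts of the argument,

$$x^{s+1}=F(x^s+\lambda_s d^s),\qquad d^s\in\Phi(x^s),\quad s=0,1,\dots, \tag{1}$$

can steer the iterates to a prescribed subset $Z\subset V$, such as the set of optimal points. This is Theorem 3 of [1], the central result of that paper; see also [2, 3]. All our statements about [1] refer to the preprint.

The original proof has three parts. A general criterion with five conditions is established by comparing subsequences and their exit times from small balls. The criterion is applied once to show that the limit points lie in $V$, and then again to show that they lie in $Z$.

Closely related theorems, under different hypotheses, are due to Yamada and Ogura [4], Helou Neto and De Pierro [5], Cegielski, Gibali, Reich and Zalas [6], and Censor and Zaslavski [7]. The usual plan is again to prove asymptotic feasibility first; see [5, Proposition 2.1], [6, Lemma 4.3] and [7, Theorem 6]. Another technique, due to Maingé [8], separates monotone from non-monotone behavior and handles the latter by a subsequence lemma.

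The purpose of this paper is to remove these intermediate stages. Outside $V$ the operator $F$ already reduces the distance to $Z$, and it does so by more than a vanishing shift can undo. The distance to $V$ therefore never has to be considered. What remains is one inequality between consecutive iterates, and its proof uses no subsequences, exit times or auxiliary convergence lemmas.

Two ingredients are borrowed. The expansion of the square in case 3 of the proof is the standard subgradient estimate, also used in [1]. The idea that the iterates enter a neighborhood of the solution set and then stay there is classical for the subgradient method [9, Chapter 2]. The closest argument known to us is the proof of [7, Theorem 9], which uses both ingredients after feasibility has been established separately.

The main proof is in Section 2.1 and depends only on Section 1. The later sections treat the other convergence statements of [1].

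## 1 Notations and preliminaries

Throughout, $E$ is a finite-dimensional Euclidean space, $xy$ is the inner product, $B$ is the closed unit ball and $\operatorname{co}$ is the convex hull. We fix nonempty sets $Z\subset V\subset E$ and use the continuous function

$$W(x)=\inf_{z\in Z}\|x-z\|^2 .$$

The next two notions come from [1].

**Definition 1** *An operator $F:E\to E$ is Fejér if*

$$\|F(x)-v\|\le\|x-v\|\quad\text{for all }x\in E,\ v\in V. \tag{2}$$

*Such an operator is locally strong at $\bar x$ if, for some $\alpha\in[0,1)$,*

$$\|F(x)-v\|\le\alpha\|x-v\|\quad\text{for all }x\text{ near }\bar x,\ v\in V. \tag{3}$$

*It is locally strong if this holds at every $\bar x\notin V$.*

Let $\Phi$ be a set-valued map with nonempty values in $E$, defined at least on an open superset of $V$ and at the iterates.

**Definition 2** *The map $\Phi$ is a strong restricted attractant of $Z$ if for every $\bar x\in V\setminus Z$ there is $\delta>0$ such that*

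$$d(z-x)\ge\delta\quad\text{for all }x\text{ near }\bar x,\ d\in\Phi(x),\ z\in Z. \tag{4}$$

If $F$ is locally strong Fejér and $\Phi$ is such an attractant, then $Z$ is closed. Otherwise some $\bar x\notin Z$ has distinct points $z,z'\in Z$ in each of its neighborhoods. If $\bar x\notin V$, then (3) gives $\|z-z'\|\le\alpha\|z-z'\|$, because $F(z)=z$ by (2). If $\bar x\in V$, then (4) with $x=z$ gives $0\ge\delta$. Both are impossible, so $W$ vanishes exactly on $Z$.

We make two conventions of [1] explicit.

- In [1], $\Phi$ is upper semicontinuous near $V$, and this is understood to imply local boundedness. We assume only that $\Phi$ is bounded near each point of $V\setminus Z$.
- The disturbances are diminishing, that is, $\lambda_sd^s\to0$. This standing assumption of [1] is not repeated in its Theorem 3, but the proof there uses it when invoking Theorem 1. It is automatic if $\lambda_s\to0$, the trajectory is bounded and $\Phi$ is bounded on bounded sets. Example 1 shows that it cannot be omitted in general.

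## 2 General convergence theory

### 2.1 Directed Fejér processes

The following statement contains Theorem 3 of [1].

**Theorem 1** *Let $F$ be a locally strong Fejér operator, and let $\Phi$ be a strong restricted attractant of $Z$, bounded near each point of $V\setminus Z$. Let $\{x^s\}$ be a bounded sequence generated by (1) with*

$$\lambda_s\to+0,\qquad \sum_s\lambda_s=\infty,\qquad \lambda_sd^s\to0. \tag{5}$$

*Then $W(x^s)\to0$, so all limit points of $\{x^s\}$ belong to $Z$.*

**Proof.** Put $y^s=x^s+\lambda_sd^s$, so that $y^s-x^s\to0$. Say that a statement holds *locally at $\bar x$* if, for some neighborhood $U$ of $\bar x$, it holds for all large $s$ with $x^s\in U$. Squaring (2) and (3) and taking the infimum over $v\in Z$ gives:

**(a)** $W(x^{s+1})\le W(y^s)$ for all $s$;

**(b)** for every $\bar x\notin V$ there is $\beta<1$ such that $W(x^{s+1})\le\beta W(y^s)$ locally at $\bar x$.

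Fix $\epsilon>0$. We claim that for some $c>0$ and all large $s$

$$W(x^{s+1})\le\max\{\epsilon,\ W(x^s)-c\lambda_s\}. \tag{6}$$

The closure of $\{x^s\}$ is compact, and (6) remains true when $c$ is decreased. So it is enough to prove (6) locally at each point $\bar x$, with $c$ depending on $\bar x$.

1. Let $\bar x\in Z$. Since $W(\bar x)=0$, locally $W(x^{s+1})\le W(y^s)\le\epsilon$.

2. Let $\bar x\notin V$. Since $\beta W(\bar x)<W(\bar x)$ and $\lambda_s\to0$, continuity of $W$ gives locally
$$W(x^{s+1})\le\beta W(y^s)\le W(x^s)-\lambda_s .$$

3. Let $\bar x\in V\setminus Z$. Locally (4) applies and $d^s$ is bounded, so $\lambda_s\|d^s\|^2\le\delta$. Hence for all $z\in Z$
$$\|y^s-z\|^2=\|x^s-z\|^2-2\lambda_sd^s(z-x^s)+\lambda_s^2\|d^s\|^2\le\|x^s-z\|^2-\delta\lambda_s ,$$
and therefore $W(x^{s+1})\le W(y^s)\le W(x^s)-\delta\lambda_s$.

This proves (6). As $W\ge0$ and $\sum\lambda_s=\infty$, the decrease $W(x^{s+1})\le W(x^s)-c\lambda_s$ fails for arbitrarily large $s$. At such an index (6) gives $W(x^{s+1})\le\epsilon$, and (6) preserves this bound at every later step. Since $\epsilon$ is arbitrary, $W(x^s)\to0$. ■

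### 2.2 Arbitrary disturbances and families of operators

Convergence to $V$ under arbitrary disturbances $z^s\to0$ [1, Theorem 1] is now a special case. Take $Z=V$, $\Phi\equiv E$, $\lambda_s=1/(s+1)$ and $d^s=z^s/\lambda_s$. The conditions on $\Phi$ are void because $V\setminus Z$ is empty.

Apart from the closedness of $Z$, the proof above used the operator only through (a) and (b). It therefore also proves the following statement.

**Theorem 2** *Let $Z$ be closed and let $\Phi$ be as in Theorem 1. Let $\{x^s\}$ be any bounded sequence, with $d^s\in\Phi(x^s)$ and $y^s=x^s+\lambda_sd^s$. If (5), (a) and (b) hold, then all limit points of $\{x^s\}$ belong to $Z$.*

Consider now Fejér operators $F_1,\dots,F_N$ and the process

$$x^{s+1}=F_{i(x^s)}(x^s+\lambda_sd^s),\qquad d^s\in\Phi(x^s). \tag{7}$$

Theorems 2 and 4 of [1] require of the selection only that the chosen operator be locally strong at the current point. Example 2 shows that this is not sufficient, so we use a stronger requirement.

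**Definition 3** *A selection $i(\cdot)$ is stable if every $\bar x\notin V$ has a neighborhood $U$ such that $F_{i(x)}$ is locally strong at $\bar x$ for all $x\in U$.*

**Theorem 3** *Suppose that at each point outside $V$ at least one of the Fejér operators $F_1,\dots,F_N$ is locally strong. Then a stable selection exists. If the selection is stable, $\Phi$ is as in Theorem 1 and (5) holds, then every bounded sequence generated by (7) has all its limit points in $Z$.*

**Proof.** The set $O_i$ of points at which $F_i$ is locally strong is open. Put $r_i(x)=\operatorname{dist}(x,E\setminus O_i)$, or $r_i\equiv1$ if $O_i=E$, and let $i(x)$ maximize $r_i(x)$. If $\bar x\notin V$, then $\max_i r_i(\bar x)>0$. By continuity, no index with $r_i(\bar x)=0$ is chosen near $\bar x$, so this selection is stable.

Now take any stable selection. The set $Z$ is closed by the argument of Section 1, applied at $\bar x\notin V$ to an operator that is locally strong there. Property (a) follows from (2). Property (b) follows from (3), with $\beta$ the largest $\alpha^2$ among the finitely many operators that are locally strong at $\bar x$. Theorem 2 applies. ■

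### 2.3 Illustrative examples

In both examples $E=\mathbb R$ and $\lambda_s=1/(s+1)$.

**Example 1** (the disturbances must diminish). Let $V=Z=\{0\}$, $F(x)=x/2$ and

$$\Phi(x)=\frac1{1-x}\Big(\frac2{2-x}-x\Big),\qquad -1<x<1 .$$

The map $\Phi$ is continuous on an open superset of $V$, and (4) is void. Starting from $x^0=0$, process (1) gives $x^s=s/(s+1)\to1\notin Z$. Every hypothesis of Theorem 1 holds except $\lambda_sd^s\to0$.

**Example 2** (the selection matters). Write $\Pi_X$ for the projection onto $X$. Let $V=[-1,0]$, $Z=\{0\}$, $\Phi\equiv\{1\}$ and

$$F_1(x)=\tfrac12\big(x+\Pi_{[-1,1]}(x)\big),\qquad F_2(x)=\Pi_V(x).$$

Then $\Phi$ is a strong restricted attractant of $Z$, and both operators are continuous and Fejér. The operator $F_1$ is locally strong outside $[-1,1]$, and $F_2$ is locally strong outside $V$.

Choose $i(x)=1$ for $x>1$ and $i(x)=2$ otherwise. Starting from $x^0=2$ we get $x^{s+1}=(x^s+\lambda_s+1)/2>1$ for all $s$, and $x^s\to1\notin V$. Thus Theorems 2 and 4 of [1] are false if every selection described there is allowed.

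## 3 Subgradient projection algorithms

Let $f$ be a finite convex function on $E$, and let $V=\bigcap_{i=1}^NC_i$ with closed convex $C_i$. Suppose that $f$ attains its minimum $f_\star$ over $V$, and let $Z$ be the closed set of minimizers.

The map $\Phi=-\partial f$ is bounded on bounded sets. For $d\in\Phi(x)$ and $z\in Z$ the subgradient inequality gives $d(z-x)\ge f(x)-f_\star$. By continuity of $f$, the map $\Phi$ is a strong restricted attractant of $Z$.

Put $r_i(x)=\operatorname{dist}(x,C_i)$ and $F_i(x)=x+\rho_i(\Pi_{C_i}(x)-x)$ with $\rho_i\in(0,2)$. With $y^s=x^s-\lambda_sg^s$ and $g^s\in\partial f(x^s)$, consider the sequential and simultaneous methods

$$x^{s+1}=F_{i_s}(y^s)\qquad\text{and}\qquad x^{s+1}=\sum_{i=1}^Nw_iF_i(y^s). \tag{8}$$

Here $i_s$ maximizes $r_i(x^s)$, which is the classical remotest-set rule [10]. The weights $w_i$ are positive and sum to one.

**Corollary 1** *If $\lambda_s\to+0$ and $\sum\lambda_s=\infty$, then every bounded sequence generated by either method in (8) has all its limit points in $Z$.*

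**Proof.** The $g^s$ are bounded, so (5) holds. We use the standard projection inequality (see [10])

$$\|F_i(y)-z\|^2\le\|y-z\|^2-\rho_i(2-\rho_i)\,r_i(y)^2,\qquad z\in C_i .$$

Together with convexity of the squared norm, it gives (a) for both methods.

Let $\bar x\notin V$. Some index has $r_i(\bar x)>0$, and locally at $\bar x$ the sequential method chooses only such indices. So for both methods there is $\kappa>0$ with $W(x^{s+1})\le W(y^s)-\kappa$ locally at $\bar x$. Locally we also have $W(y^s)\le M$ for some $M>\kappa$, which gives (b) with $\beta=1-\kappa/M$. Theorem 2 applies. ■

The set $V$ may be unbounded here. This is an advantage of (b) over (3), since (3) implies $(1-\alpha)\|x-v\|\le\|x-F(x)\|$ for all $v\in V$ and so forces $V$ to be bounded.

## 4 Envelope step-size control

Let $V=E$ and consider

$$x^{k+1}=x^k+\lambda_kd^k,\qquad d^k\in\Phi(x^k). \tag{9}$$

Formula (15) of [1] has a minus sign. We use the plus sign, which agrees with Definition 2 and with the descent estimate in [1].

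The envelope rule of [1] depends on $\lambda_0>0$, $q\in(0,1)$ and tolerances $\theta_m\to+0$. Put $k_0=0$, and let $k_{m+1}$ be the least $k>k_m$ with

$$0\in\operatorname{co}\{d^{k_m},\dots,d^k\}+\theta_mB, \tag{10}$$

or $k_{m+1}=\infty$ if there is none. The step-size is $\lambda_k=q^m\lambda_0$ for $k_m\le k<k_{m+1}$.

The next statement is Theorem 5 of [1], without the assumptions of convex values and upper semicontinuity.

**Theorem 4** *Let $V=E$, and let $\Phi$ be a locally bounded strong restricted attractant of $Z$. Then every bounded sequence generated by (9) with the envelope rule has all its limit points in $Z$.*

**Proof.** The vectors $d^k$ are bounded, because $\{x^k\}$ has compact closure. If $k_m<k_{m+1}=\infty$ for some $m$, then

$$\frac1{k-k_m}\sum_{j=k_m}^{k-1}d^j=\frac{x^k-x^{k_m}}{(k-k_m)\lambda_{k_m}}\to0\qquad(k\to\infty).$$

Thus (10) holds for large $k$, a contradiction. Hence all $k_m$ are finite and $\lambda_k\to0$.

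If $\sum\lambda_k=\infty$, apply Theorem 1 with $F$ the identity.

If $\sum\lambda_k<\infty$, then $x^k$ converges to some $\bar x$. Suppose that $\bar x\notin Z$, and fix $z\in Z$. By (4) and the boundedness of $d^k$, we have $d^k(z-\bar x)\ge\delta/2$ for all large $k$. This inequality passes to convex combinations, so (10) with $k=k_{m+1}$ gives $\delta/2\le\theta_m\|z-\bar x\|$ for all large $m$. This contradicts $\theta_m\to0$. ■

## Conclusions

Under the hypotheses of Theorem 1, convergence of a directed Fejér process follows from the single inequality (6). Near $Z$ the next iterate stays close to $Z$. Outside $V$ the operator supplies the decrease, and near $V\setminus Z$ the attractant supplies it. The same argument covers arbitrary diminishing disturbances, stable selections from finite families and the projection methods (8). With an averaging step and a separate check of summable step-sizes, it also covers envelope control. As in [1], boundedness of the trajectory is assumed throughout.
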